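# The Pontryagin Minimum Principle for a degenerate two point boundary value problem: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

We ask how far the leading coefficient of a strongly nonlinear second order Dirichlet problem may degenerate before the Pontryagin Minimum Principle is lost. For coefficients $a=a(y')$ which are $C^1$ and map $\mathbb R$ strictly increasingly onto $\mathbb R$, we find the exact condition. It is the same for two classes: general problems at optimal pairs whose linearization has integrable coefficients and is uniquely solvable, and monotone problems without gradient terms at arbitrary optimal pairs. If $a'$ has finitely many zeros, all of a mild regularity, it is an Osgood condition. The principle survives the flat degeneration $a(t)=e^{-1/|t|}\operatorname{sgn}t$, although the state need not be differentiable along needle-like variations. It fails if $a(t)=t^2$ for $t\ge0$ and $a(t)=t^3$ for $t\le0$.

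*AMS Subject Classification:* 49K15, 34B15, 34H05.

*Key words:* Pontryagin Minimum Principle, degenerate two point boundary value problem, needle-like variation, Osgood condition.

## 1. Introduction

The subject of this paper is the following control problem. Find

$$\inf J(u,y),\qquad J(u,y)=\int_0^1 g(x,u(x),y(x),y'(x))\,dx, \tag{1}$$

subject to

$$u\in U_{ad}=\{u\in L^\infty_m(0,1):\ u(x)\in Q\ \text{a.e.}\}, \tag{2}$$

$$-\frac{d}{dx}a(x,y,y')+b(x,u,y,y')=0\ \text{ in }(0,1),\qquad y(0)=y(1)=0. \tag{3}$$

The set $Q\subset\mathbb R^m$ is arbitrary. The last two arguments of $a,b,g$ are called $s,t$. Lower indices $s,t$ denote derivatives, and the upper index $0$ denotes evaluation along a fixed pair $\{u_0,y_0\}$.

Assuming $a_t\ge\mathrm{const}>0$ and a coercive linearization, Goebel and Raitums [6] proved that an optimal pair satisfies, for each $u\in Q$,

$$g(x,u,y_0,y_0')+b(x,u,y_0,y_0')\,z_0(x)\ \ge\ g^0(x)+b^0(x)\,z_0(x)\quad\text{a.e. in }(0,1). \tag{4}$$

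Here $z_0$ solves the adjoint problem

$$-(a_t^0z'+b_t^0z+g_t^0)'+a_s^0z'+b_s^0z+g_s^0=0,\qquad z(0)=z(1)=0. \tag{5}$$

Problem (5) remains meaningful in many cases where $a_t$ has zeros. We therefore ask: *for which strictly increasing leading coefficients does (4) remain true?*

Earlier work concerns particular structures. For quasilinear elliptic equations with power growth, including the $p$-Laplacian, we mention Casas and Fernández [2,3], Casas and Yong [4], and Lou and Luan [8]. Singular or degenerate operators are there typically regularized, and the limiting adjoint equation is stated where the gradient of the optimal state does not vanish. Christof [5] proves differentiability in a weighted space for a semilinear equation with a non-Lipschitz power nonlinearity. Sussmann [9,10] gives very general maximum principles for non-Lipschitz ordinary differential equations, in terms of classical or generalized differentials along the reference trajectory. We know of no earlier characterization of the coefficients for which (4), (5) hold.

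The present paper introduces a condition (M) on $a$ alone and proves the following.

- Under (M), inequality (4) holds at every optimal pair whose linearization has integrable coefficients and is uniquely solvable (Theorem 1). This contains the theorem of [6].
- Under (M), for $a=a(t)$ and monotone problems without gradient terms, (4) holds at every optimal pair, whatever the size of the set where $a'(y_0')=0$ (Theorem 2).
- For $a=a(t)$, condition (M) is necessary for each of these two statements (Theorem 3).
- If $a'$ has finitely many zeros, all tame in the sense of section 6, then (M) is an explicit Osgood condition (Theorem 4).

It turns out that flatness is harmless, while a small asymmetry can destroy the principle. To see why, let $a(t)=t^2$ for $t\ge0$ and $a(t)=t^3$ for $t\le0$, and let the flux $a(y_0')$ behave like $|x-x_0|^{7/4}$. Then $1/a'(y_0')$ is integrable, so that (5) is a regular Sturm–Liouville problem. Yet lowering the flux by $\varepsilon$ changes $\int y_0'\,dx$ by an amount of order $\varepsilon^{19/21}$, which the linearization does not see.

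Even under (M) the state may have no derivative along a needle-like variation. Our proof rests on the observation that linearization along *one sequence* of needle widths is enough, and that such a sequence can be found by averaging over the widths. The use of a fixed point theorem in place of the implicit function theorem is due to Halkin [7]; see [1] for a version with Schauder's theorem.

Section 2 contains the assumptions and section 3 the auxiliary results. Sufficiency of (M) is proved in section 4, necessity in section 5, and the Osgood criterion in section 6.

## 2. Notations and assumptions

We write $\|\cdot\|_C$ and $\|\cdot\|_p$ for the norms of $C[0,1]$ and $L^p(0,1)$, and $\chi_E$ for the indicator of $E$. We put $0\cdot\infty=0$. The following is assumed throughout.

**A1:** The functions $a,a_s,a_t$ satisfy the Carathéodory conditions. So do $b,b_s,b_t,g,g_s,g_t$ after substitution of any $u\in U_{ad}$.

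**A2:** The function $a(x,s,\cdot)$ is strictly increasing, and $a(x,s,t)\to\pm\infty$ as $t\to\pm\infty$, uniformly for $x\in(0,1)$ and bounded $s$. The functions $a,a_s,a_t$ are bounded for bounded $s,t$.

**A3:** For each $\lambda>0$ there are $h_\lambda,k_\lambda\in L^1(0,1)$ such that, for $|u|,|s|,|t|\le\lambda$,

$$|b|,|g|,|b_s|,|g_s|\le h_\lambda(x),\qquad |b_t|,|g_t|\le k_\lambda(x).$$

For $a=a(t)$ these assumptions say that $a$ is a strictly increasing $C^1$ map of $\mathbb R$ onto $\mathbb R$.

A pair $\{u,y\}$ is *admissible* if $u\in U_{ad}$, $y$ is Lipschitz with $y(0)=y(1)=0$, and the flux $a(x,y,y')$ is absolutely continuous with derivative $b(x,u,y,y')$. It is *optimal* if it minimizes $J$ among such pairs.

Let $A(x,s,\cdot)$ be the inverse of $a(x,s,\cdot)$. It is a Carathéodory function, bounded for bounded arguments. For $\varepsilon>0$ put

$$\Theta_\varepsilon(x,s,t)=a_t(x,s,t)\,\frac{A(x,s,q+\varepsilon)-A(x,s,q-\varepsilon)}{2\varepsilon},\qquad q=a(x,s,t).$$

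**(M):** For each $\lambda>0$ there are a constant $C_\lambda$ and probability measures $P_j$ on $(0,1/j]$, $j=1,2,\dots$, such that

$$\int\Theta_\varepsilon(x,s,t)\,dP_j(\varepsilon)\le C_\lambda\qquad\text{for a.e. }x\text{ and all }|s|,|t|\le\lambda .$$

Condition (M) is trivial if $a_t\ge\mathrm{const}>0$. For $a=a(t)$, local boundedness of $\Theta_\varepsilon$ uniformly in $\varepsilon$ is a local Muckenhoupt $A_1$ condition on $A'$, and (M) requires this only in the mean. Since $\varepsilon\Theta_\varepsilon$ increases with $\varepsilon$, condition (M) passes from $\varphi(t)$ to $\kappa(x,s)\varphi(t)$ whenever $\kappa$ lies between two positive constants.

For an admissible pair $\{u_0,y_0\}$ we put

$$q_0=a^0,\qquad w=1/a_t^0\in(0,\infty].$$

The linearized problem, with data $f_1,f_2\in L^1(0,1)$, is

$$\rho'=v+f_1,\quad \eta'=b_s^0\rho+b_t^0v+f_2,\quad \rho(0)=\rho(1)=0,\qquad\text{where } v=w(\eta-a_s^0\rho). \tag{6}$$

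The adjoint problem (5) is understood as the system

$$z'=w(\zeta-b_t^0z-g_t^0),\quad \zeta'=a_s^0z'+b_s^0z+g_s^0,\quad z(0)=z(1)=0. \tag{7}$$

Solutions of (6) and (7) are absolutely continuous.

We call the pair **regular** if $(1+k_\lambda)w\in L^1(0,1)$ for all $\lambda$, and (6) with $f_1=f_2=0$ has only the zero solution. Under the assumptions of [6], A1–A3 and (M) hold, all states are Lipschitz, and every admissible pair is regular.

We call the problem **monotone** if $a=a(t)$, the functions $b,g$ do not depend on $t$, the $h_\lambda$ can be taken constant, and $b_s\ge\beta$ for some constant $\beta>0$.

## 3. Preliminaries

Fix an admissible pair. Where $w(x)<\infty$, we measure the error of linearization at scale $\sigma$ by

$$D_\sigma(x)=\sup_{|h|\le1}\left|\frac{A(x,y_0,q_0+\sigma h)-y_0'}{\sigma}-wh\right| .$$

The first lemma is the only place in the sufficiency proofs where (M) is used.

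**LEMMA 1.** *Let (M) hold, and let $\psi\ge0$ be measurable with $\psi w\in L^1(0,1)$. Then there is a sequence $\sigma_k\to+0$ such that $\int_{\{\psi>0\}}\psi D_{\sigma_k}\,dx\to0$.*

PROOF: Where $w(x)<\infty$, the function $A(x,y_0(x),\cdot)$ has derivative $w(x)$ at $q_0(x)$. Hence $D_\sigma(x)\to0$ as $\sigma\to0$, and so $\int D_\sigma(x)\,dP_j(\sigma)\to0$.

Monotonicity of $A$ gives $D_\sigma\le(2\Theta^0_\sigma+1)w$. Thus $\int D_\sigma\,dP_j\le(2C_\lambda+1)w$ for a suitable $\lambda$. By dominated convergence and Tonelli's theorem,

$$\int\Big(\int_{\{\psi>0\}}\psi D_\sigma\,dx\Big)dP_j(\sigma)\to0 .$$

Choose $\sigma_j\in(0,1/j]$ at which the inner integral does not exceed its mean value. ■

**LEMMA 2.** *For a regular pair, (6) defines a bounded linear operator $S:(f_1,f_2)\mapsto(\rho,\eta)$ from $L^1\times L^1$ to $C\times C$. Problem (7) has a unique solution $(z_0,\zeta_0)$, and*

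$$\int_0^1(g_s^0\rho+g_t^0v)\,dx=\int_0^1(z_0f_2-\zeta_0f_1)\,dx. \tag{8}$$

PROOF: Both systems have integrable coefficients. By variation of constants, each is uniquely and boundedly solvable if its homogeneous version has only the zero solution. This settles (6).

For solutions of (6) and (7) we have $(\eta-a_s^0\rho)z'=(\zeta-b_t^0z-g_t^0)v$. Consequently

$$(\zeta\rho-\eta z)'=g_s^0\rho+g_t^0v+\zeta f_1-zf_2,$$

and integration gives (8). Taking $g=0$ shows that a solution of the homogeneous adjoint problem annihilates all $(f_1,f_2)$, and therefore vanishes. ■

**LEMMA 3.** *In a monotone problem each $u\in U_{ad}$ has exactly one state $y(u)$. It belongs to $C^1[0,1]$, and*

$$\|y(u)\|_C\le N:=\|b(\cdot,u,0)\|_\infty/\beta .$$

*If $b(x,u_1(x),s)\le b(x,u_2(x),s)$ for a.e. $x$ and all $s$, then $y(u_1)\ge y(u_2)$.*

PROOF: Comparison, and hence uniqueness, follows by testing the difference of the equations with $(y(u_2)-y(u_1))^+$.

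For existence, let $f(x,s)$ be $b(x,u(x),s)$ with $s$ truncated at $\pm N$. To $\varphi\in C[0,1]$ assign the function $y$ with

$$y(0)=0,\qquad y'(x)=A\Big(c+\int_0^xf(\xi,\varphi(\xi))\,d\xi\Big),$$

where $c$ is uniquely determined by $y(1)=0$. The argument of $A$ takes the value $a(0)$ somewhere, so $y'$ is bounded independently of $\varphi$. The map is continuous, and Schauder's theorem gives a fixed point. Testing with $(y-N)^+$ and $(-y-N)^+$ shows that $|y|\le N$, so the truncation is inactive. ■

In a monotone problem we can define the adjoint state even if $w\notin L^1$. Let

$$W=\Big\{\varphi\in H^1(0,1):\int_0^1w\varphi^2dx<\infty\Big\}.$$

Since $w$ has a positive lower bound, $W$ is a Hilbert space with squared norm $\int(\varphi'^2+w\varphi^2)\,dx$. We require $(z_0,\zeta_0)\in L^2\times W$ to satisfy

$$\zeta_0'=b_s^0z_0+g_s^0,\qquad \int_0^1(w\zeta_0\varphi+z_0\varphi')\,dx=0\quad\forall\varphi\in W. \tag{9}$$

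Eliminating $z_0$ and applying the Lax–Milgram theorem, we see that (9) has exactly one solution. If $w\in L^1$, then (9) is (7). In general, $z_0'=w\zeta_0$ on every interval on which $w$ is integrable, and $\zeta_0$ vanishes at every point near which $w$ is not integrable.

## 4. Pontryagin Minimum Principle

**THEOREM 1.** *Let A1–A3 and (M) hold. Then every regular optimal pair satisfies (4), with $z_0$ given by (7).*

PROOF: Fix $u\in Q$ and a Lebesgue point $\xi\in(0,1)$ of both $b(\cdot,u,y_0,y_0')-b^0$ and $g(\cdot,u,y_0,y_0')-g^0$. Let $u_\varepsilon=u$ on $[\xi,\xi+\varepsilon)$ and $u_\varepsilon=u_0$ elsewhere. Put

$$\Delta b=b(x,u_\varepsilon,y_0,y_0')-b^0,\qquad \Delta g=g(x,u_\varepsilon,y_0,y_0')-g^0 .$$

Then $\|\Delta b\|_1\le C_1\varepsilon$ for small $\varepsilon$. Use the sum norm on $L^1\times L^1$ and the maximum norm on $C\times C$. Let $B$ be the closed ball in $C\times C$ of radius $\Lambda=\|S\|(C_1+1)$.

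For $(\rho,\eta)\in B$ and $\varepsilon\Lambda\le1$ define

$$y=y_0+\varepsilon\rho,\qquad p=A(x,y,q_0+\varepsilon\eta),\qquad V=(p-y_0')/\varepsilon,\qquad v=w(\eta-a_s^0\rho).$$

Choose $\lambda$ bounding $u,u_0,y_0,y_0'$ and all these $y,p$. Let $M$ bound $|a_s|$ for $|s|,|t|\le\lambda$, and put $\Lambda'=(1+M)\Lambda$. Apply Lemma 1 with $\psi=1+k_\lambda$. From now on $\varepsilon=\sigma_k/\Lambda'$, with $k$ large.

*The remainders.* Let $\tilde a_s$ be the mean of $a_s(x,\cdot,p)$ between $y_0$ and $y$. Then

$$a(x,y_0,p)=q_0+\varepsilon(\eta-\tilde a_s\rho),\qquad|\eta-\tilde a_s\rho|\le\Lambda'.$$

By the definition of $D_\sigma$,

$$|V-v|\le\Lambda'D_{\sigma_k}+\Lambda w|\tilde a_s-a_s^0|,\qquad |v|\le\Lambda'w. \tag{10}$$

Let $\tilde b_s,\tilde b_t$ be the means of $b_s(x,u_\varepsilon,\cdot,\cdot)$ and $b_t(x,u_\varepsilon,\cdot,\cdot)$ over the segment from $(y_0,y_0')$ to $(y,p)$. Then

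$$\frac{b(x,u_\varepsilon,y,p)-b^0}{\varepsilon}=b_s^0\rho+b_t^0v+\frac{\Delta b}{\varepsilon}+e_b, \tag{11}$$

where

$$e_b=(\tilde b_s-b_s^0)\rho+(\tilde b_t-b_t^0)v+\tilde b_t(V-v).$$

The same formula with $g$ in place of $b$ defines $e_g$. We claim that

$$\|V-v\|_1+\|e_b\|_1+\|e_g\|_1\to0\quad\text{as }k\to\infty,\ \text{uniformly on }B. \tag{12}$$

Indeed, take any sequence of points of $B$, one for each $k$. Then $y\to y_0$ and $p\to y_0'$ a.e. Also, for $x\neq\xi$ we have $u_\varepsilon(x)=u_0(x)$ when $k$ is large. Hence all the means converge a.e. to the corresponding functions with upper index $0$. After inserting (10), the terms containing $D_{\sigma_k}$ tend to zero by Lemma 1. The others tend to zero by dominated convergence, with a multiple of $h_\lambda+\psi w$ as majorant.

*The varied state.* By (12), for large $k$ the map

$$T(\rho,\eta)=S\big(V-v,\ \varepsilon^{-1}\Delta b+e_b\big)$$

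sends $B$ into itself. For fixed $k$, both arguments of $S$ depend pointwise continuously on $(\rho,\eta)$ and have a common integrable majorant. Thus $T$ is continuous and, by (6), its image is equicontinuous. Schauder's theorem provides a fixed point.

At this point $\rho'=V$, that is, $y'=p$. By (11), $(q_0+\varepsilon\eta)'=b(x,u_\varepsilon,y,y')$. Hence $\{u_\varepsilon,y\}$ is admissible.

*The cost.* Optimality, (11) for $g$, and (8) give

$$0\le\frac{J(u_\varepsilon,y)-J(u_0,y_0)}{\varepsilon}=\frac1\varepsilon\int_\xi^{\xi+\varepsilon}(\Delta g+z_0\Delta b)\,dx+\int_0^1\big(e_g+z_0e_b-\zeta_0(V-v)\big)dx .$$

The last integral tends to zero by (12). As $z_0$ is continuous, the limit $k\to\infty$ yields (4) at $\xi$. ■

The next theorem imposes no condition on the optimal pair. For instance, $y_0'$ may equal a zero of $a'$ on whole intervals.

**THEOREM 2.** *Let the problem be monotone and let (M) hold. Then every optimal pair satisfies (4), with $z_0$ given by (9).*

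PROOF: Fix $u_1\in U_{ad}$. For $0<\varepsilon<1$ put

$$b^\varepsilon(x,s)=(1-\varepsilon)b(x,u_0,s)+\varepsilon b(x,u_1,s),\qquad \Delta b=b(x,u_1,y_0)-b^0,$$

and define $g^\varepsilon,\Delta g$ likewise.

We begin with the usual chattering argument. Consider the controls equal to $u_1$ on $\bigcup_{i=0}^{n-1}[i/n,(i+\varepsilon)/n)$ and to $u_0$ elsewhere. By Lemma 3 their states are bounded independently of $n$ and $\varepsilon$. Their fluxes are equi-Lipschitz and take the value $a(0)$. So a subsequence of the states converges in $C^1$ as $n\to\infty$. The indicators of the above sets tend weakly$^*$ to $\varepsilon$, and therefore the limit $y_\varepsilon$ satisfies

$$(a(y_\varepsilon'))'=b^\varepsilon(x,y_\varepsilon),\qquad y_\varepsilon(0)=y_\varepsilon(1)=0,\qquad \int_0^1g^\varepsilon(x,y_\varepsilon)\,dx\ge J(u_0,y_0). \tag{13}$$

Put $\rho_\varepsilon=(y_\varepsilon-y_0)/\varepsilon$ and $\eta_\varepsilon=(a(y_\varepsilon')-q_0)/\varepsilon$. Then $\eta_\varepsilon'=c_\varepsilon\rho_\varepsilon+\Delta b$, where $c_\varepsilon$ is the mean of $b_s^\varepsilon$ between $y_0$ and $y_\varepsilon$. In particular $\beta\le c_\varepsilon\le\mathrm{const}$. Multiplication by $\rho_\varepsilon$ gives

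$$\int_0^1(\eta_\varepsilon\rho_\varepsilon'+c_\varepsilon\rho_\varepsilon^2)\,dx=-\int_0^1\Delta b\,\rho_\varepsilon\,dx,\qquad\text{where }\eta_\varepsilon\rho_\varepsilon'\ge0 .$$

Hence $\|\rho_\varepsilon\|_2$, $\|\eta_\varepsilon'\|_2$ and $\int\eta_\varepsilon\rho_\varepsilon'\,dx$ are bounded. By Rolle's theorem $\eta_\varepsilon$ has a zero, so $\|\eta_\varepsilon\|_C\le\Lambda$ for some constant $\Lambda>0$. It follows that $y_\varepsilon\to y_0$ uniformly and $c_\varepsilon\to b_s^0$ a.e.

Apply Lemma 1 with $\psi=\zeta_0^2$ and take $\varepsilon=\sigma_k/\Lambda$. Along a subsequence, $\rho_\varepsilon\rightharpoonup\rho$ in $L^2$, and $\eta_\varepsilon\to\eta$ uniformly and weakly in $H^1$. Moreover $\eta'=b_s^0\rho+\Delta b$. Where $\eta\ne0$, the ratio $\rho_\varepsilon'/\eta_\varepsilon$ is a difference quotient of $A$ and tends to $w\in(0,\infty]$. Fatou's lemma therefore gives $\eta\in W$.

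For $\tau>0$ let $\varphi_\tau=(|\zeta_0|-\tau)^+\operatorname{sgn}\zeta_0$. We have $|\varphi_\tau|\le\psi/\tau$, and $|\rho_\varepsilon'-w\eta_\varepsilon|\le\Lambda D_{\sigma_k}$ a.e. on $\{\psi>0\}$. Thus we may pass to the limit in $\int(\rho_\varepsilon'\varphi_\tau+\rho_\varepsilon\varphi_\tau')\,dx=0$. Letting $\tau\to0$ afterwards, we obtain

$$\int_0^1(w\eta\zeta_0+\rho\zeta_0')\,dx=0 .$$

Comparison with (9) for $\varphi=\eta$ gives $\int\rho\zeta_0'\,dx=\int z_0\eta'\,dx$, that is, $\int g_s^0\rho\,dx=\int z_0\Delta b\,dx$. Dividing the inequality in (13) by $\varepsilon$ and passing to the limit, we find

$$0\le\int_0^1(\Delta g+g_s^0\rho)\,dx=\int_0^1(\Delta g+z_0\Delta b)\,dx .$$

Take $u_1=u\in Q$ on an arbitrary measurable set and $u_1=u_0$ elsewhere. This proves (4). ■

## 5. Necessity of condition (M)

From now on $a=a(t)$. With any probability measure $\pi$ on an interval $[-\lambda,\lambda]$ we associate a state equation as follows.

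Choose $t_-<-\lambda$ and $t_+>\lambda$ with $a'(t_\pm)>0$. On $[t_-,t_+]$ consider the measure

$$d\nu=c\,\big(a'(t)\,d\pi+a'(t)\,dt+c_-\delta_{t_-}+c_+\delta_{t_+}\big),$$

with $c,c_\pm>0$ chosen so that $\int t\,d\nu=0$ and $\nu$ has mass $1/2$. Let $p$ be the nondecreasing function which carries Lebesgue measure on $[0,1/2]$ to $\nu$. Extend it by $p(1-x)=p(x)$, and put

$$y_0(x)=\int_0^xp\,d\xi,\qquad q_0=a(p),\qquad w=1/a'(p),\qquad R=\int_0^{1/2}w\,dx .$$

Then $y_0(1)=0$ and $R=\int d\nu/a'<\infty$. The function $q_0$ is Lipschitz, because for $x<x'\le1/2$

$$x'-x\ge\nu\big((p(x),p(x'))\big)\ge c\,(q_0(x')-q_0(x)).$$

Fix $0<d<cc_+$ with $d\le Ra'(t_+)/40$. On $I=[\frac12-d,\frac12+d]$ we have $p=t_+$. Define

$$Q=[0,1],\qquad \beta=\frac1{7R},\qquad b(x,u,s)=q_0'(x)+\beta(s-y_0(x))-u\chi_I(x). \tag{14}$$

Then $y_0$ is the state belonging to $u_0=0$.

**LEMMA 4.** *(i) Every solution of $z'=w\zeta$, $\zeta'=\beta z+f$, $z(0)=z(1)=0$ satisfies $\|z\|_C\le\frac12R\|f\|_1$. In particular, the pair $\{0,y_0\}$ is regular.*

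*(ii) There is $\varepsilon_0>0$ with the following property. If $u\in U_{ad}$, $\varepsilon=\int_Iu\,dx\in(0,\varepsilon_0]$ and $\int\Theta_{\varepsilon/10}\,d\pi>7R/c$, then*

$$\min_I\,(y(u)-y_0)\ge\tfrac35R\varepsilon .$$

PROOF: (i) Integration by parts gives $\int w\zeta^2dx\le\|z\|_C\|f\|_1$. Hence

$$4\|z\|_C^2\le\|z'\|_1^2\le2R\int_0^1w\zeta^2dx\le2R\|z\|_C\|f\|_1 .$$

(ii) Put $\rho=y(u)-y_0$ and $\eta=a(y(u)')-q_0$. Then $\eta'=\beta\rho-u\chi_I$, the functions $\rho'$ and $\eta$ have the same sign, and $\rho\ge0$ by Lemma 3. Therefore $h_+=\eta(0)$ and $h_-=-\eta(1)$ are nonnegative. Integrating the equation for $\eta$ gives

$$|\eta|\le\varepsilon,\qquad \eta\ge h_+\text{ to the left of }I,\qquad \eta\le-h_-\text{ to the right of }I,$$

$$h_++h_-=\varepsilon-\beta\int_0^1\rho\,dx .$$

In particular, $\rho$ attains its maximum on $I$. For small $\varepsilon$ we have $|\rho'|\le2\varepsilon/a'(t_+)$ on $I$, so the oscillation of $\rho$ on $I$ is at most $R\varepsilon/10$.

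Suppose that the assertion fails. Then $\rho\le0.7R\varepsilon$ everywhere, and so $h_++h_-\ge0.9\varepsilon$. Introduce the increasing functions

$$G_\pm(h)=\pm\int_0^{1/2-d}\big(A(q_0\pm h)-p\big)\,dx,\qquad h\ge0 .$$

By the bounds on $\eta$ and the symmetry of $p$,

$$G_\pm(h_\pm)\le\rho(\tfrac12\mp d)\le0.7R\varepsilon. \tag{15}$$

Fatou's lemma gives

$$\liminf_{h\to+0}G_\pm(h)/h\ge R-d/a'(t_+)\ge\tfrac{39}{40}R .$$

Hence $G_\pm(0.8\varepsilon)>0.7R\varepsilon$ if $\varepsilon_0$ is small. By (15) both numbers $h_\pm$ are smaller than $0.8\varepsilon$, and consequently both exceed $0.1\varepsilon$.

Removing $I$ only diminishes the atom of $\nu$ at $t_+$. So (15) implies

$$1.4R\varepsilon\ge G_+(\varepsilon/10)+G_-(\varepsilon/10)\ge\frac{c\varepsilon}{5}\int\Theta_{\varepsilon/10}\,d\pi>1.4R\varepsilon,$$

a contradiction. ■

**THEOREM 3.** *Let $a=a(t)$ be a strictly increasing $C^1$ map of $\mathbb R$ onto $\mathbb R$. For problems with this leading coefficient satisfying A1–A3, the following are equivalent.*

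*(i) Condition (M) holds.*

*(ii) Every regular optimal pair of every problem satisfies (4).*

*(iii) Every optimal pair of every monotone problem satisfies (4).*

*If (M) fails, there is a monotone problem with a regular optimal pair that violates (4) on an interval. In it $Q=[0,1]$, $b$ is affine in $(u,s)$, and $g$ is affine in $u$ and convex quadratic in $s$.*

PROOF: In view of Theorems 1 and 2, only the last assertion needs proof.

Let (M) fail on $K=[-\lambda,\lambda]$. For each $n$ there is then $\delta_n>0$ such that the convex hull of $\{\Theta_\varepsilon:\varepsilon\le\delta_n\}$ in $C(K)$ misses the open convex set $\{f:f<4^n\}$. We separate these sets by the Hahn–Banach theorem. The separating measure is nonnegative, since it is bounded above on the second set. After normalization it is a probability measure $\pi_n$ with

$$\int\Theta_\varepsilon\,d\pi_n\ge4^n\qquad\text{for all }\varepsilon\le\delta_n .$$

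For $\pi=\sum_{n\ge1}2^{-n}\pi_n$ we obtain $\int\Theta_\varepsilon\,d\pi\to\infty$ as $\varepsilon\to+0$.

Take the equation (14) belonging to $\pi$, and put $\kappa=\frac35R$. By Lemma 4 there is $\varepsilon_1>0$ such that $\min_I(y(u)-y_0)\ge\kappa\varepsilon$ whenever $\varepsilon=\int_Iu\,dx\le\varepsilon_1$. If $\varepsilon>\varepsilon_1$, comparison with the control $\varepsilon_1u/\varepsilon$ gives $\min_I(y(u)-y_0)\ge\kappa\varepsilon_1$. Define

$$g(x,u,s)=\chi_I(x)\left[\frac{s-y_0(x)}{2d}+\frac{(s-y_0(x))^2}{\kappa\varepsilon_1^2}-\kappa u\right].$$

For $\varepsilon\le\varepsilon_1$ the integral of the first term is at least $\kappa\varepsilon$. For $\varepsilon>\varepsilon_1$ the integral of the second is at least $2d\kappa\ge\kappa\varepsilon$. Both terms are nonnegative along states. Therefore $J(u,y(u))\ge0=J(0,y_0)$, and $\{0,y_0\}$ is globally optimal.

The adjoint problem is the one in Lemma 4 (i) with $f=\chi_I/(2d)$, so $\|z_0\|_C\le R/2$. For $u=1$ and $x\in I$, the left side of (4) minus the right side equals

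$$-\kappa-z_0(x)\le-R/10<0 .\qquad ■$$

In this example the homogeneous adjoint problem has only the zero solution, so allowing a zero multiplier for the cost does not restore the principle. Theorem 3 does not exclude weaker conditions in which the adjoint equation is dropped on the set $\{a'(y_0')=0\}$.

The same construction shows that Theorems 1 and 2 cannot in general be obtained by differentiating the state.

**COROLLARY.** *Let $a=a(t)$ satisfy (M), and let $\Theta_\varepsilon(t)$ be unbounded on $(0,1]\times[-\lambda,\lambda]$. Then for some equation (14) and the needles $u_\varepsilon=\chi_{[1/2,1/2+\varepsilon)}$, the quotient $(y(u_\varepsilon)-y_0)(\frac12)/\varepsilon$ has no limit as $\varepsilon\to+0$.*

PROOF: Choose $\varepsilon_n\to0$ and $t_n\in[-\lambda,\lambda]$ with $\Theta_{\varepsilon_n}(t_n)\ge4^n$, and put $\pi=\sum_{n\ge1}2^{-n}\delta_{t_n}$. By Lemma 4 (ii), the quotient is at least $\frac35R$ for $\varepsilon=10\varepsilon_n$ and large $n$.

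The construction of the varied state in the proof of Theorem 1 does not use optimality. Along the sequence found there, the quotient differs by $o(1)$ from the first component of $S(0,-u_\varepsilon/\varepsilon)$ at $x=\frac12$. By Lemma 4 (i), this is at most $R/2$. ■

## 6. An Osgood criterion

Suppose that $a'$ has finitely many zeros $t_1,\dots,t_n$, $n\ge1$. Put $q_i=a(t_i)$ and

$$K_i(r)=\{t:|a(t)-q_i|\le r\},\qquad \Omega(r)=\max_i\Big(|K_i(r)|\,\max_{K_i(r)}a'\Big),$$

where $|K_i(r)|$ is the length of the interval. The function $\Omega$ is positive, continuous and nondecreasing, and $\Omega(+0)=0$.

We call the zero $t_i$ **tame** if, in a punctured neighbourhood of it, $a$ is $C^2$ and

$$0<\theta\le\frac{(a(t)-q_i)\,a''(t)}{a'(t)^2}\le N \tag{16}$$

with constants $\theta,N$. This covers zeros of finite order of smooth functions and all entries of the table below.

**THEOREM 4.** *Let $a=a(t)$ be as in Theorem 3, and let $a'$ have finitely many zeros. Then (M) implies*

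$$\int_0^1\frac{dr}{\Omega(r)}=\infty. \tag{17}$$

*If all the zeros are tame, then (17) is equivalent to (M), and hence to each of the statements (ii), (iii) of Theorem 3.*

PROOF: Let $0<r\le1$, and choose $i$ and $t\in K_i(r)$ at which the maxima defining $\Omega(r)$ are attained. For $\varepsilon\ge2r$ the interval $[a(t)-\varepsilon,a(t)+\varepsilon]$ contains $[q_i-r,q_i+r]$. Hence

$$\Theta_\varepsilon(t)\ge\frac{\Omega(r)}{2\varepsilon}\qquad(\varepsilon\ge2r). \tag{18}$$

Under (M) it follows that $\int_{\{\varepsilon\ge2r\}}(2\varepsilon)^{-1}dP_j\le C/\Omega(r)$, with $C$ independent of $j$ and $r$. Integration over $0<r<1/j$ gives

$$\frac14\le C\int_0^{1/j}\frac{dr}{\Omega(r)}\qquad\text{for every }j,$$

which is (17).

Conversely, let (17) hold and let the zeros be tame. The quotient in (16) is minus the derivative of $\log A'(q_i\pm r)$ with respect to $\log r$. So there is $r_0>0$ such that, with common constants $\theta,N$,

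$$\Big(\frac r{r'}\Big)^N\le\frac{A'(q_i\pm r')}{A'(q_i\pm r)}\le\Big(\frac r{r'}\Big)^\theta,\qquad0<r\le r'\le r_0. \tag{19}$$

In particular $|K_i(4r)|\le4|K_i(r)|$ for $4r\le r_0$.

Let $\delta=\min\{1/j,r_0/4\}$. Put $\phi(r)=\min\{H,1/\Omega(r)\}$ for $r<\delta$, and $\phi(r)=0$ for $r\ge\delta$. By (17) we can choose $H$ so that $\int_0^\delta\phi\,dr=1$. Since $\phi$ is nonincreasing, $dP_j(\varepsilon)=-\varepsilon\,d\phi(\varepsilon)$ is a probability measure on $(0,\delta]$. As $A$ is locally absolutely continuous, Tonelli's theorem gives, for $q=a(t)$,

$$\int\Theta_\varepsilon(t)\,dP_j(\varepsilon)=\frac{a'(t)}2\int_{-\delta}^{\delta}\phi(|r|)\,A'(q+r)\,dr. \tag{20}$$

This vanishes for $t=t_i$. It is bounded independently of $j$ if $|t|\le\lambda$ and $|q-q_i|>r_0/2$ for all $i$. It remains to consider $q=q_i+\sigma$ with $0<\sigma\le r_0/2$; negative $\sigma$ is treated in the same way.

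By (19), the range $|r|\le\sigma/2$ contributes at most $2A'(q_i+\sigma/2)$ to the integral on the right of (20). Next let $\ell_k=2^{k-1}\sigma<\delta$, $k\ge0$. On the range $\ell_k<|r|\le2\ell_k$ we have $|q+r-q_i|\le4\ell_k$. Its contribution is therefore at most

$$\phi(\ell_k)\,|K_i(4\ell_k)|\le\frac{4|K_i(\ell_k)|}{\Omega(\ell_k)}\le4A'(q_i+\ell_k)\le4\cdot2^{-k\theta}A'(q_i+\sigma/2).$$

Finally, $a'(t)A'(q_i+\sigma/2)\le2^N$ by (19). Thus (20) does not exceed $2^N\big(1+2/(1-2^{-\theta})\big)$, and (M) follows. ■

We close with examples in which $t=0$ is the only zero of $a'$. If $a$ is odd, the substitution $r=a(t)$ turns (17) into

$$\int_0^1\frac{a'(t)}{\max_{[0,t]}a'}\,\frac{dt}{t}=\infty. \tag{21}$$

At a tame zero $a'$ increases for small $t>0$, so (21) holds. *Hence the principle is valid for every odd coefficient with a single tame zero, however flat.*

Tameness cannot be omitted here. Let $a$ be odd with $a'(t)=\exp\big(-(2+\sin(1/t))/t\big)$ for small $t>0$. With $s=1/t$, the integral (21) is finite because $\int_1^\infty e^{-s(1+\sin s)}\,ds/s<\infty$. So the principle fails for this $C^\infty$ coefficient.

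The table gives $a$ near $0$ and the order of $\Omega(r)$ as $r\to+0$, where $L=\log(1/r)$. The last column refers to statements (ii) and (iii) of Theorem 3.

| $t>0$ | $t<0$ | parameters | order of $\Omega(r)$ | principle holds iff |
|---|---|---|---|---|
| $t^\alpha$ | $-\lvert t\rvert^\gamma$ | $\alpha,\gamma>1$ | $r^{1-\lvert1/\alpha-1/\gamma\rvert}$ | $\alpha=\gamma$ |
| $t^\alpha$ | $-\lvert t\rvert^\alpha\log^\gamma(1/\lvert t\rvert)$ | $\alpha>1,\ \gamma\in\mathbb R$ | $rL^{\lvert\gamma\rvert/\alpha}$ | $\lvert\gamma\rvert\le\alpha$ |
| $\exp(-t^{-\alpha})$ | $-\exp(-\lvert t\rvert^{-\gamma})$ | $\alpha,\gamma>0$ | $rL^{1+\lvert1/\alpha-1/\gamma\rvert}$ | $\alpha=\gamma$ |

To check the entries, note that $a'(A(\pm r))$ is of order $r/|A(\pm r)|$ in the first two rows and of order $rL/|A(\pm r)|$ in the third.

By (18), the Corollary applies whenever (M) holds and $\Omega(r)/r$ is unbounded near $0$. This happens in the second row for $0<|\gamma|\le\alpha$ and in the third for $\alpha=\gamma$. In these cases the Minimum Principle holds although needle-like variations of the state need not have a derivative.
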